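# CONJUGATE PAIRS OF SCHWARTZ TYPE: CLASSIFICATION IN THE NUCLEAR, QUOTIENT-CLOSED AND TENSOR-CLOSED CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botnaru's c-reflective subcategories are the classes of locally convex spaces that admit an analogue of the Mackey–Arens theorem. We show that each of them either contains $\ell_\infty$ or consists of Schwartz spaces. In the second case we classify all those that are nuclear, closed under quotients, or closed under injective tensor products. Each is determined by a set of growth rates, and we find exactly which sets occur. An example shows that in general the growth rates do not determine the subcategory.

**Keywords:** conjugate subcategories, left exact reflector, Schwartz space, operator ideal, Gelfand numbers.

**2010 MSC:** 46M15, 46A11, 47L20, 18A40.

## 1. Introduction

Let $\mathcal C_2\mathcal V$ be the category of real or complex Hausdorff locally convex spaces. Subcategories are full and closed under isomorphisms. We use the following notation.

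- $\mathcal N$, $u\mathcal N$, $\mathcal Sh$: the nuclear, ultranuclear (strongly nuclear) and Schwartz spaces.
- $Z,Z_0,Z_1,\dots$: Banach spaces of the form $\ell_\infty(\Gamma)$.
- *Operator*: a bounded linear map between Banach spaces. Direct sums carry the supremum norm.
- $S\prec T$: there is $C$ with $\|Sx\|\le C\|Tx\|$ for all $x$.
- $\mathbb N=\{1,2,\dots\}$.

**1.1.** A coreflective subcategory $\mathcal K$ and a reflective subcategory $\mathcal L$, both non-zero, are *conjugate* if their functors satisfy $kl=k$ and $lk=l$. The model is the pair formed by the Mackey spaces and the spaces with the weak topology. The subcategory $\mathcal L$ is then called *c-reflective*, and it determines $\mathcal K$.

By [3, Theorems 2.5 and 2.7], these subcategories can be described as follows. To each $X$ one assigns a space $lX$, which is $X$ with a locally convex topology between the weak and the given one, so that:

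(i) continuous linear maps $X\to Y$ remain continuous as maps $lX\to lY$;

(ii) $llX=lX$;

(iii) if $Y$ is a subspace of $X$, then $lY$ is a subspace of $lX$.

Then $\mathcal L=\{X: lX=X\}$.

The notion is due to Botnaru [2, 3]. His examples are $u\mathcal N$ (see [4]), $\mathcal Sh$ (see [1]), and the subcategories generated by injective objects (see also [9]). He proves that $u\mathcal N$ is the largest c-reflective subcategory inside $\mathcal N$. Our question is which other conjugate pairs exist.

**1.2.** A *scale* is a non-empty set $\Phi$ of non-decreasing functions $\mathbb N\to\mathbb N$ which, together with $f$ and $g$, contains every non-decreasing $h$ such that $h(n)\le f(2n)+g(2n)$. Under Calkin's correspondence [5], scales are the non-zero proper ideals $J=J^2$ of the algebra of operators on $\ell_2$.

For $f\in\Phi$ and an equicontinuous sequence $a=(a_i)$ in $X'$, put
$$p_{f,a}(x)=\sup_n\,2^{-n}\max_{i\le f(n)}|a_i(x)|.$$
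Merging sequences shows that these seminorms form a directed family. They define a space $l_\Phi X$, and we put $\mathcal L_\Phi=\{X:l_\Phi X=X\}$.

We call $\Phi$

- *subexponential* if $\log f(n)=o(n)$ for every $f\in\Phi$;
- *multiplicative* if $f^2\in\Phi$ for every $f\in\Phi$;
- *saturated* if for every $f\in\Phi$ there is $g\in\Phi$ with $g(n)\ge 2^{f(n)}$ whenever $f(n)\ge2^n$;
- *regular* if for every $f\in\Phi$ there is $g\in\Phi$ with $g(n)\ge f(n)^2$ whenever $f(n)\ge 2^n$.

Subexponential scales are saturated. Saturated scales and multiplicative scales are regular.

**Main results.** Every c-reflective subcategory contains $\ell_\infty$ or is contained in $\mathcal Sh$ (Theorem 2.3). The map $\Phi\mapsto\mathcal L_\Phi$ gives the following order isomorphisms (Theorem 4.2).

| Scales | c-reflective subcategories contained in $\mathcal Sh$ |
|---|---|
| subexponential | those consisting of nuclear spaces |
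| saturated | those closed under Hausdorff quotients |
| multiplicative | those closed under $\otimes_\varepsilon$ |

The reason is a rigidity theorem. The Gelfand numbers of its operators attach a scale to every c-reflective $\mathcal L\subset\mathcal Sh$, and this scale determines $\mathcal L$ whenever it is regular (Theorem 4.1). Regularity cannot be dropped (Theorem 5.4). We do not classify the subcategories with a non-regular scale, or those containing $\ell_\infty$.

Defining topologies by operator ideals is classical [13, 16], and so is defining classes of spaces by diagonal maps [7, 11]. Lemmas 2.1 and 2.2 are adaptations of that method. They may overlap with [9], which I know only through [3]. Theorem 2.3 follows quickly from theorems of Grothendieck and Rosenthal. The main work is to show that an abstractly given reflector comes from diagonal maps.

## 2. Conjugate pairs and operators

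For a c-reflective $\mathcal L$, let $\mathcal A$ be the class of operators $T:E\to F$ that are continuous on $lE$. By (i), $\mathcal A$ is an operator ideal, so it is closed under finite direct sums. If $S\prec T\in\mathcal A$, then $S\in\mathcal A$.

**2.1. Lemma.** *1. A seminorm on $X$ is continuous on $lX$ if and only if it is dominated by some $\|Tvx\|$, where $v$ is a continuous linear map of $X$ into a Banach space and $T\in\mathcal A$.*

*2. For every $T\in\mathcal A$ with domain $E$ there are an isometric embedding $J:E\to Z_0$ and contractions $T_1:Z_0\to Z_1$, $T_2:Z_1\to Z_2$ in $\mathcal A$ such that $T\prec T_2T_1J$.*

*Proof.* 1. Sufficiency follows from (i). For necessity, embed $X$ in a product $\prod E_i$ of Banach spaces. By (iii), the given seminorm is dominated by a continuous seminorm $p$ of $l(\prod E_i)$. Being continuous on the product, $p$ depends on finitely many coordinates. Let $E$ be the corresponding finite product and $v$ the projection onto it. By (i), $p|_E$ is continuous on $lE$. Take for $T$ the canonical map of $E$ into the Banach space associated with $p|_E$.

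2. Choose any $J$. By (iii), $\|Tx\|\le p(Jx)$ for a continuous seminorm $p$ of $lZ_0=l(lZ_0)$. Part 1, applied to $X=lZ_0$, gives $p(z)\le\|RT_1z\|$ with $R,T_1\in\mathcal A$. Embed the domain of $R$ in some $Z_1$. By (iii), $R$ is dominated by the restriction of an operator $T_2\in\mathcal A$ defined on $Z_1$. Embed its target in some $Z_2$ and normalize. ∎

**2.2. Lemma.** *Let $\mathcal G$ be a family of operators between spaces $\ell_\infty(\Gamma)$. Suppose that each $G\in\mathcal G$ satisfies $G\prec G_2G_1$ for some $G_1,G_2\in\mathcal G$. Define $lX$ by the weak topology and the seminorms $\|Gvx\|$, with $G\in\mathcal G$ and $v$ continuous and linear. Then (i)–(iii) hold.*

*Proof.* Property (i) is clear. Property (ii) holds because $G_1v$ is continuous on $lX$. A continuous map $v:Y\to\ell_\infty(\Gamma)$ is an equicontinuous family of functionals, so it extends to $X$ by the Hahn–Banach theorem. This gives (iii). ∎

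**2.3. Theorem.** *Let $\mathcal L$ be c-reflective. Either $\ell_\infty\in\mathcal L$, and then $\mathcal Sh\subset\mathcal L$, or all operators in $\mathcal A$ are compact, and then $\mathcal L\subset\mathcal Sh$.*

*Proof.* Suppose that some operator in $\mathcal A$ with domain $Z$ is not weakly compact. By Rosenthal's theorem [14], it is bounded below on a copy of $\ell_\infty$. Hence $\ell_\infty\in\mathcal L$. Every Schwartz space embeds in a product of separable Banach spaces, hence in a power of $\ell_\infty$, and so belongs to $\mathcal L$.

Otherwise, the operators $T_1,T_2$ of Lemma 2.1 are always weakly compact. A weakly compact operator on $Z_1$ maps weakly compact sets to compact sets [10]. Thus $T_2T_1$ and $T$ are compact, and Lemma 2.1(1) gives $\mathcal L\subset\mathcal Sh$. ∎

**2.4.** Let $d_T(\varepsilon)$ be the least codimension of a closed subspace on which $\|Tx\|\le\varepsilon\|x\|$. It is finite when $T$ is compact. We use three elementary facts.

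(a) $d_{ST}(\varepsilon\delta)\le d_S(\varepsilon)+d_T(\delta)$.

(b) If $\|Tx\|>\varepsilon\|x\|$ for all $x\ne0$ in an $m$-dimensional subspace, then $d_T(\varepsilon)\ge m$.

(c) If $T$ takes values in $Z$, then $\|T-F\|\le\varepsilon$ for some $F$ of rank at most $d_T(\varepsilon)$.

For (c), restrict $T$ to the subspace in the definition, extend this restriction with the same norm, and subtract the extension from $T$.

We say that $T$ is *of class $\Phi$* if $d_T(2^{-n})\le f(n)$ for some $f\in\Phi$. For a c-reflective $\mathcal L\subset\mathcal Sh$, let $\Phi(\mathcal L)$ be the set of non-decreasing $f$ such that
$$f(n)\le C\big(1+d_T(2^{-n})\big)\quad\text{for some }T\in\mathcal A\text{ and some }C.$$

Let $D_f$ be the diagonal operator on $\ell_\infty$ with entries $\lambda_i=\max\{2^{-n}:f(n)\ge i\}$, where $\max\emptyset=0$. Then $p_{f,a}(x)=\|D_f(a_i(x))_i\|$.

**Proposition.** *1. If $\mathcal L\subset\mathcal Sh$ is c-reflective, then $\Phi(\mathcal L)$ is a scale.*

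*2. For every scale $\Phi$, the subcategory $\mathcal L_\Phi$ is c-reflective, it is contained in $\mathcal Sh$, and $\Phi(\mathcal L_\Phi)=\Phi$. In particular, $\mathcal L_\Phi\subset\mathcal L_{\Phi'}$ if and only if $\Phi\subset\Phi'$.*

*Proof.* 1. We have $d_{S\oplus T}\ge\max(d_S,d_T)$. If $\|Tx\|\le C\|T_2T_1Jx\|$, then
$$d_T(4^{-n})\le d_{CT_2}(2^{-n})+d_{T_1}(2^{-n}).$$
These two inequalities and Lemma 2.1 give the assertion.

2. For $g(n)=f(2n)$ we have $D_f\prec D_g^2$, so Lemma 2.2 applies. An operator dominated by $p_{f,a}$ is compact. It is of class $\Phi$, as one sees on the common kernel of $a_1,\dots,a_{f(n)}$. Conversely, $2D_f\in\mathcal A$ and $d_{2D_f}(2^{-n})=f(n)$. ∎

## 3. Two estimates

**3.1. Lemma.** *Let $f\in\Phi$ and $K\in\mathbb N$. If $\Phi$ is regular, there is $g\in\Phi$ with $g(n)\ge f(n)^K$ whenever $f(n)\ge2^{n/K}$. If $\Phi$ is saturated, the same holds with $g(n)\ge2^{Kf(n)}$.*

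*Proof.* Put $f_1(m)=2Kf(Km)$. If $f(n)\ge2^{n/K}$ and $m=\lceil n/K\rceil$, then $f_1(m)\ge2Kf(n)\ge2^m$. Apply the definition to $f_1$, repeatedly in the regular case, and use $g(n)\ge g(m)$. ∎

Say that an operator $F$ is *$(m,C)$-dominated* if $\|Fx\|\le C\max_{i\le m}|a_i(x)|$ for some functionals with $\|a_i\|\le1$. The last part of the next lemma uses the empirical method, as in [15]. For the standard Banach space facts used below, see [6].

**3.2. Lemma.** *Let $F$, $F_1:E\to Z$ and $F_2:Z\to G$ have rank at most $d$. Then:*

*1. $F$ is $(d,\,d\|F\|)$-dominated.*

*2. $F$ is $(25^d,\,2\|F\|)$-dominated.*

*3. $F_2F_1$ is $(10d^6,\,10\|F_2\|\|F_1\|)$-dominated.*

*Proof.* For 1, use an Auerbach basis of the range. For 2, use a $\frac12$-net in the dual unit ball of the range. There is one with at most $5^{2d}$ points.

3. The range of $F_1$ lies in a subspace of $Z$ that is 2-isomorphic to some $\ell_\infty^K$. At the cost of a factor 2, assume that $Z=\ell_\infty^K$, $\|F_1\|=\|F_2\|=1$ and $\dim G\le d$.

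Write $F_1x=(b_t(x))_t$ and $g_t=F_2e_t$. The $b_t$ lie in the unit ball of a subspace $W\subset E'$ with $\dim W\le d$. For $y\in G'$ we have $\sum_t|y(g_t)|\le\|y\|$. An Auerbach basis therefore gives $\sigma:=\sum_t\|g_t\|\le d$.

Let $m=9d^6$. Choose $t_1,\dots,t_m$ independently, taking the value $t$ with probability $\|g_t\|/\sigma$. Put
$$h_j=\sigma g_{t_j}/\|g_{t_j}\|,\qquad R=\frac1m\sum_j b_{t_j}\otimes h_j .$$
Each $b_{t_j}\otimes h_j$ has mean $F_2F_1$ and norm at most $d$. By John's theorem, $W\otimes G$ with the operator norm is $d$-isomorphic to a Hilbert space. Hence
$$\mathbb E\|R-F_2F_1\|\le d^2/\sqrt m=1/(3d),$$
and $\|R-F_2F_1\|\le1/d$ with probability at least $2/3$.

For $\|y\|\le1$, the variables $|y(h_j)|$ lie in $[0,d]$ and have mean at most 1. By Hoeffding's inequality, their average exceeds 2 with probability at most $e^{-18d^4}$. Since $25^de^{-18d^4}<1/3$, some sample has $\|R-F_2F_1\|\le1/d$ and average at most 2 on a $\frac12$-net. For this sample the average is at most 4 on the whole unit ball of $G'$.

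Thus $\|Rx\|\le4\max_j|b_{t_j}(x)|$. By part 1, $F_2F_1-R$ is $(d,1)$-dominated. So $F_2F_1$ is $(m+d,5)$-dominated. ∎

**3.3. Proposition.** *An operator $T$ with domain $E$ is continuous on $l_\Phi E$ in each of the following cases.*

*1. $\Phi$ is regular and $T=T_2T_1$, where $T_1:E\to Z_1$ and $T_2:Z_1\to Z_2$ are of class $\Phi$.*

*2. $\Phi$ is saturated and $T$ is of class $\Phi$.*

*Proof.* 1. Assume that $\|T_i\|\le1$ and $d_{T_i}(2^{-n})\le f(n)$, with $f\in\Phi$. If $f$ is bounded, then $T$ has finite rank by (b), and we are done.

Otherwise let $n_1=1$, let $n_{k+1}$ be the least $n$ with $f(n)>2f(n_k)$, and put $d_k=2f(n_k)$. By (c) there are $F_{i,k}$ of rank at most $d_k$ with $\|T_i-F_{i,k}\|\le2^{1-n_{k+1}}$. Put $F_{i,0}=0$. Then $T=\sum_{k\ge1}Q_k$, where
$$Q_k=F_{2,k}F_{1,k}-F_{2,k-1}F_{1,k-1}=(F_{2,k}-F_{2,k-1})F_{1,k}+F_{2,k-1}(F_{1,k}-F_{1,k-1}).$$
The operator $Q_k$ and the four factors on the right have rank at most $2d_k$. In each of the two terms, the product of the norms is at most $8\cdot2^{-n_k}$.

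If $f(n_k)<2^{n_k/2}$, put $m_k=2d_k$ and use Lemma 3.2(1). Otherwise put $m_k=20(2d_k)^6$ and use Lemma 3.2(3). In both cases $Q_k$ is $(m_k,\,160\cdot2^{-n_k/2})$-dominated.

Since $d_{k+1}>2d_k$, a sum of numbers $m_j$ of one kind is at most twice its last term. By Lemma 3.1 there is thus $g\in\Phi$ with $m_1+\dots+m_k\le g(n_k)$ for all $k$. List the functionals for $Q_1,Q_2,\dots$ as one sequence $a$, and put $g_1(n)=g(4n)$. Then
$$\|Tx\|\le160\sum_k2^{-n_k/2}\max_{i\le g(n_k)}|a_i(x)|\le320\Big(\sum_k2^{-n_k/4}\Big)p_{g_1,a}(x).$$

2. Embed the target of $T$ in some $Z$. Argue in the same way, with approximants $F_k$ of $T$ and $Q_k=F_k-F_{k-1}$. When $f(n_k)\ge2^{n_k/2}$, use Lemma 3.2(2) and $m_k=25^{2d_k}$. ∎

Say that $S$ has *$N$ peaks of height $\delta$* if there is a contraction $W$ from $\ell_\infty^N$ into its domain with $\|SWe_i\|\ge\delta$ for all $i$. The next lemma is a quantitative form of the Dunford–Pettis property. Its first step is a disjointification in the manner of [14].

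**3.4. Lemma.** *Let $T_1:Z_0\to Z_1$ and $T_2:Z_1\to Z_2$ be contractions, and let $0<\varepsilon\le1$. If neither has $N$ peaks of height $\varepsilon/2$, then $d_{T_2T_1}(4\varepsilon)\le16N^8\varepsilon^{-6}$.*

*Proof.* Let $T$ be either operator, and put $K=2N/\varepsilon$. For as long as possible, choose unit vectors $x_j$ and functionals $\nu_j=T'y_j$, with $\|y_j\|=1$, such that
$$\nu_j(x_j)=\|Tx_j\|>\varepsilon+K\sum_{i<j}|\nu_i|(|x_j|).$$

Suppose that $N$ steps are possible. Then $|\nu_i|(|x_j|)<1/K$ for $i<j$. The functions
$$w_i=\max_{i\le j\le N}|x_j|-\max_{i<j\le N}|x_j|$$
are non-negative, have sum at most 1, and satisfy $w_i\ge|x_i|-\sum_{j>i}|x_j|$. Hence $|\nu_i|(w_i)>\varepsilon/2$. Choose $u_i$ with $|u_i|\le w_i$ and $|\nu_i(u_i)|\ge\varepsilon/2$. Then $We_i=u_i$ gives $N$ peaks, a contradiction.

So the process stops earlier. The positive functional $\mu=K\sum|\nu_i|$ has norm at most $H=2N^2/\varepsilon$, and
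$$\|Tx\|\le\mu(|x|)+\varepsilon\|x\|\quad\text{for all }x.$$
Applying the Hahn–Banach theorem to each coordinate, we write $T=S+R$ with $\|Sx\|\le\mu(|x|)$ and $\|R\|\le\varepsilon$. Regard $\mu$ as a measure on $\beta\Gamma$. Then $S=BI$, where $I$ is the canonical map into $L_2$ of a probability measure and $\|B\|\le H$.

Do this for both operators. Since $I_2$ has 2-summing norm 1, the Hilbert–Schmidt norm of $I_2B_1$ is at most $H$. At most $H^4/\varepsilon^2$ of its singular values exceed $\varepsilon/H$. Therefore $d_{S_2S_1}(\varepsilon)\le H^4/\varepsilon^2=16N^8\varepsilon^{-6}$. Finally,
$$\|T_2T_1-S_2S_1\|\le\|T_2R_1\|+\|R_2S_1\|\le3\varepsilon.\qquad∎$$

The ideal $\mathcal A$ need not be complete in any norm. To find a diagonal operator in it, we must therefore treat all values of $\varepsilon$ in a single factorization.

**3.5. Proposition.** *Let $\mathcal L\subset\mathcal Sh$ be c-reflective and let $f\in\Phi(\mathcal L)$. There is a non-decreasing $h$ such that $D_h\in\mathcal A$ and, for all $n$,*
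$$h(n)\ge\min\{f(n),2^{n/4}\},\qquad h(n)\ge f(n)^{1/32}.$$

*Proof.* Let $\Psi=\{h:D_h\in\mathcal A\}$. This set contains the constants. It is closed under sums, because $D_{h+h'}$ and $D_h\oplus D_{h'}$ have the same non-zero entries. If a diagonal operator in $\mathcal A$ has $e(n)$ entries $\ge2^{-n}$, then $1+e\in\Psi$. It suffices to obtain the inequalities for large $n$ and up to a constant factor.

The function $f(100n)$ belongs to $\Phi(\mathcal L)$. So there are contractions $T_1,T_2\in\mathcal A$ as in Lemma 2.1 such that, with $T=T_2T_1$ and $\delta(n)=d_T(2^{-n/50})$,
$$f(n)\le C(1+\delta(n))\quad\text{for large }n.$$

*Step 1.* Let $c_i$ be the infimum of the norms of $T$ on closed subspaces of codimension at most $2i-2$. As long as $c_i>0$, we choose $x_i$ and $y_i$ of norm at most 1 with
$$y_j(Tx_i)=0\quad(j\ne i),\qquad y_i(Tx_i)\ge c_i/(2i).$$
Given the earlier ones, let $\Pi$ be a projection of norm at most $i-1$ onto the span of the $Tx_j$, $j<i$. The conditions $\Pi Tx=0$ and $y_j(Tx)=0$ for $j<i$ define a subspace of codimension at most $2i-2$. Take a unit vector $x_i$ in it with $\|Tx_i\|\ge c_i/2$. Let $y$ be a norming functional for $Tx_i$, and put $y_i=y(1-\Pi)/i$.

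For $\xi\in\ell_\infty$ we get
$$\Big\|T\sum_i i^{-2}\xi_ix_i\Big\|\ge\tfrac12\sup_i c_ii^{-3}|\xi_i|.$$
So the diagonal operator with entries $c_ii^{-3}$ lies in $\mathcal A$. If $i\le\min\{\delta(n)/2,\,2^{n/4}\}$, then $c_i\ge2^{-n/50}$ and $c_ii^{-3}\ge2^{-n}$. This gives the first inequality. It also gives the second when $f(n)\le2^{8n}$.

*Step 2.* Put $S=T_1\oplus T_2$, $n_k=4^k$ and
$$r_k=\Big\lfloor\big(2^{-34n_k}\,d_T(2^{3-n_k})\big)^{1/16}\Big\rfloor .$$
If $r_k\ge1$, then $S$ has $N=4r_k^2\,8^{n_k}$ peaks of height $2^{-n_k}$. This follows from Lemma 3.4 with $\varepsilon=2^{1-n_k}$, because
$$16N^8\varepsilon^{-6}=2^{14}r_k^{16}2^{30n_k}<d_T(4\varepsilon).$$

We construct operators $U_k$ from $\ell_\infty^{s_k}$ into the domain of $S$, and $V_k$ from its target into $\ell_\infty^{s_k}$, with $s_k\ge0$, such that
$$V_jSU_k=\delta_{jk}\,\mathrm{id},\qquad \sum_{j\le k}s_j\ge r_k,\qquad \sum_{j\le k}\|U_j\|\le2^{4n_k},\qquad \|V_k\|\le2^{4n_k}.$$

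At stage $k$ write $n=n_k$ and $r=r_k$. The earlier operators combine into $U$ and $V$, of norm at most $2^{4n_{k-1}}=2^n$, with $VSU=\mathrm{id}$ on $\ell_\infty^m$, where $m=\sum_{j<k}s_j$. If $m\ge r$, put $s_k=0$.

Otherwise let $W$ give the $N$ peaks. Norming functionals yield a contraction $Y$ into $\ell_\infty^N$ such that the diagonal entries of $YSW$ are at least $2^{-n}$. The moduli of all entries of $YSW$ have sum at most $N$, and those of $VSW$ have sum at most $r2^n$.

For an $r$-element set $I\subset\{1,\dots,N\}$, let $\alpha(I)$ be the sum of the moduli of the off-diagonal entries of $YSW$ in $I\times I$. Let $\beta(I)$ be the sum of the moduli of the entries of $VSW$ in the columns $I$. Averaging over $I$, we find a set with
$$\alpha(I)+2^n\beta(I)\le(r^2+r^24^n)/N\le2^{-n-1}.$$
Let $W_I$ and $Y_I$ be the corresponding restrictions.

Put $P=1-UVS$ and $Q=1-SUV$. Both have norm at most $1+4^n$, and $VSP=0$, $QSU=0$. The matrix
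$$M=Y_IQSPW_I=Y_ISW_I-(Y_ISU)(VSW_I)$$
differs by at most $2^{-n-1}$ in norm from a diagonal matrix with entries $\ge2^{-n}$. Hence $\|M^{-1}\|\le2^{n+1}$. The choice
$$s_k=r,\qquad U_k=PW_I,\qquad V_k=M^{-1}Y_IQ$$
meets all the requirements.

For a bounded sequence $(\xi_k)$, with $\xi_k\in\ell_\infty^{s_k}$, we now have
$$\Big\|S\sum_k2^{-5n_k}U_k\xi_k\Big\|\ge\sup_k2^{-9n_k}\|\xi_k\|.$$
So $\mathcal A$ contains a diagonal operator that has, for every $k$, at least $r_k$ entries $\ge2^{-9n_k}$.

Given a large $n$, choose $k$ with $9n_k\le n<36n_k$. Then $34n_k\le4n$ and $2^{3-n_k}\le2^{-n/50}$, so $1+r_k\ge(2^{-4n}\delta(n))^{1/16}$. When $f(n)>2^{8n}$, this is at least a constant multiple of $f(n)^{1/32}$. ∎

## 4. The classification

**4.1. Theorem.** *Let $\mathcal L\subset\mathcal Sh$ be c-reflective. If $\Phi=\Phi(\mathcal L)$ is regular, then $\mathcal L=\mathcal L_\Phi$.*

*Proof.* All operators in $\mathcal A$ are of class $\Phi$. By Lemma 2.1(2) and Proposition 3.3(1), they are $l_\Phi$-continuous. By Lemma 2.1(1), $lX$ is coarser than $l_\Phi X$.

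Conversely, let $f\in\Phi$. By Lemma 3.1 there is $g\in\Phi$ such that $g\ge f$, and $g(n)\ge f(n)^{32}$ whenever $f(n)\ge2^{n/32}$. Proposition 3.5, applied to $g$, gives $h\ge f$ with $D_h\in\mathcal A$. Hence $D_f\in\mathcal A$, and $l_\Phi X$ is coarser than $lX$. ∎

**4.2. Theorem.** *Let $\mathcal L\subset\mathcal Sh$ be c-reflective.*

*1. $\mathcal L\subset\mathcal N$ if and only if $\mathcal L=\mathcal L_\Phi$ for a subexponential scale $\Phi$.*

*2. $\mathcal L$ is closed under Hausdorff quotients if and only if $\mathcal L=\mathcal L_\Phi$ for a saturated scale $\Phi$.*

*3. $\mathcal L$ is closed under the (uncompleted) injective tensor product if and only if $\mathcal L=\mathcal L_\Phi$ for a multiplicative scale $\Phi$.*

*In each case $\Phi$ is unique, and every scale of the stated kind occurs.*

*Proof.* By Proposition 2.4, the last assertion follows from the three equivalences. For each necessity statement we put $\Phi=\Phi(\mathcal L)$. By Theorem 4.1, it suffices to show that $\Phi$ is of the stated kind.

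**1.** Let $\mathcal L\subset\mathcal N$. Since $lE$ is nuclear, every $T\in\mathcal A$ factors through a Hilbert–Schmidt operator. Thus $f(n)=O(4^n)$ for every $f\in\Phi$. Applying this to $f(Kn)$ for all $K$, we get $\log f(n)=o(n)$.

Conversely, if $\Phi$ is subexponential, the entries of each $D_f$ are summable. The inequality $p_{f,a}\le\sum\lambda_i|a_i|$ shows that the spaces in $\mathcal L_\Phi$ are nuclear.

**2.** *Necessity.* Let $q:E\to E/M$ be a quotient map of Banach spaces, and suppose that $Tq\in\mathcal A$. The subspace $M$ is weakly closed, so $lE/M\in\mathcal L$. The operator $T$ is continuous on $lE/M$, hence on the finer space $l(E/M)$. Thus $T\in\mathcal A$.

Let $f\in\Phi$, and take $h$ from Proposition 3.5. Apart from zero entries, $D_h=\bigoplus_j2^{-j}\mathrm{id}$ on $\bigoplus_j\ell_\infty^{b_j}$, where $b_1+\dots+b_n=h(n)$. By [8], $\ell_1^b$ has a subspace of dimension at least $c_0b$ that is 2-isomorphic to a Hilbert space, with $c_0>0$ absolute. By duality, $\ell_\infty^{b_j}$ has such a quotient $H_j$. The previous paragraph gives
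$$T=\bigoplus_j2^{-j}\mathrm{id}_{H_j}\in\mathcal A.$$

Write $\|Tx\|\le C\|T_2T_1Jx\|$ as in Lemma 2.1, with $C\ge1$. By (c), there is $g\in\Phi$, $g\ge2$, such that each $T_i$ is within $2^{-n}/(6C)$ of an operator $F_i$ of rank at most $g(n)$. Choose $j\le n$ with $b_j\ge h(n)/n$. For $x\in H_j$, Lemma 3.2(3) gives
$$\|x\|\le2C\,2^n\|F_2F_1Jx\|\le80C\,2^n\max_{i\le10g(n)^6}|a_i(x)|,\qquad\|a_i\|\le1.$$
Take expectations at a standard Gaussian vector for the Euclidean structure of $H_j$. This yields $\dim H_j\le C'4^n\log g(n)$. So for every $f\in\Phi$ there are $g\in\Phi$ and $c>0$ with
$$\log g(n)\ge c\,8^{-n}f(n)^{1/32}\quad\text{for all }n.\tag{1}$$

Apply (1) to the function $f(192\,\cdot)$ at the point $\lceil n/192\rceil$. With new $g$ and $c$, we obtain
$$\log g(n)\ge c\,f(n)^{1/64}\quad\text{whenever }f(n)\ge2^n.\tag{2}$$
For all large such $n$ we have $g(n)\ge f(n)^{128}\ge 2^n$. Applying (2) to $g$, we find $g_1\in\Phi$ with $\log g_1(n)\ge c_1f(n)^2\ge f(n)$ for all large such $n$. A constant factor covers the finitely many exceptions. Hence $\Phi$ is saturated.

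*Sufficiency.* Let $\Phi$ be saturated, let $X\in\mathcal L_\Phi$, and let $\pi:X\to Y$ be a quotient map. Take a continuous seminorm $p$ on $Y$. Then $p\pi\le p_{f,a}$, where $|a_i|\le q$ for a continuous seminorm $q$ on $X$. Let $\dot q$ be the quotient seminorm. Let $T:Y_{\dot q}\to Y_p\subset Z$ be the canonical map between the associated Banach spaces.

Fix $n$ and put $d=f(3n)$. By (c), the map $X_q\to Z$ induced by $\pi$ is within $8^{-n}$ of an operator whose range $G$ has dimension at most $d$. Hence
$$\operatorname{dist}(Ty,G)\le8^{-n}\|y\|\quad\text{for all }y.$$

If $d<2^n$, take a projection $\Pi$ onto $G$ of norm at most $d$. On $\ker\Pi T$ the norm of $T$ is at most $(1+d)8^{-n}$, so $d_T(2^{-n})\le d$.

For any $d$, take $25^d$ functionals $z_i$ of norm at most 1 on $Z$ with $\|u\|\le2\max|z_i(u)|$ for $u\in G$. On the common kernel of the $z_iT$ the norm of $T$ is at most $3\cdot8^{-n}$, so $d_T(2^{-n})\le25^d$.

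By saturation, $T$ is of class $\Phi$. By Proposition 3.3(2), $p$ is continuous on $l_\Phi Y$. Thus $Y\in\mathcal L_\Phi$.

**3.** *Necessity.* Let $f\in\Phi$, and take $h$ from Proposition 3.5. Let $E$ and $X$ be the 64th injective tensor powers of $\ell_\infty$ and of $l\ell_\infty$ respectively. Since $X\in\mathcal L$, the identity $lE\to X$ is continuous. So is $D_h^{\otimes64}:X\to E$. By Lemma 2.1(1),
$$\|D_h^{\otimes64}z\|\le\|Tvz\|\quad\text{with }T\in\mathcal A,\ \|v\|\le1.$$
On $(\ell_\infty^{h(n)})^{\otimes64}$ the left side is at least $2^{-64n}\|z\|$. By (b), $d_T(2^{-65n})\ge h(n)^{64}\ge f(n)^2$. Hence $f^2\in\Phi$.

*Sufficiency.* Let $X,Y\in\mathcal L_\Phi$. The topology of $X\otimes_\varepsilon Y$ is given by the seminorms
$$(p_{f,a}\otimes_\varepsilon p_{f,b})(z)=\sup_{i,j}\lambda_i\lambda_j|(a_i\otimes b_j)(z)|.$$
The family $(a_i\otimes b_j)$ is equicontinuous, and at most $f(n)^2$ of the products $\lambda_i\lambda_j$ are $\ge2^{-n}$. So this seminorm is dominated by some $p_{f^2,c}$. ∎

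**4.3. Corollary.** *Let $\mathcal L$ be c-reflective and closed under Hausdorff quotients. Exactly one of the following holds.*

*1. $\mathcal L\subset\mathcal N$.*

*2. $\mathcal L=\mathcal L_\Phi$, and there is an infinite set of integers on which every iterate of $n\mapsto2^n$ is exceeded by some member of $\Phi$.*

*3. $\mathcal L$ contains all Banach spaces of density less than $\beth_\omega$.*

*Proof.* The cases exclude one another by Proposition 2.4 and Theorem 4.2(1).

Let $\mathcal L\subset\mathcal Sh$ and $\mathcal L\not\subset\mathcal N$. Then its scale is saturated, and some member satisfies $f(n)\ge2^{n/K}$ for a fixed $K$ and infinitely many $n$. Lemma 3.1 and repeated saturation give case 2.

If $\mathcal L\not\subset\mathcal Sh$, then $\ell_\infty\in\mathcal L$. Suppose that $\ell_\infty(\kappa)\in\mathcal L$ for an infinite cardinal $\kappa$. This space contains $\ell_1(2^\kappa)$, so $\mathcal L$ contains all Banach spaces of density at most $2^\kappa$. By (iii), some operator in $\mathcal A$ on $\ell_\infty(2^\kappa)$ is bounded below on $c_0(2^\kappa)$. By [14], such an operator is bounded below on a copy of $\ell_\infty(2^\kappa)$. Thus $\ell_\infty(2^\kappa)\in\mathcal L$, and induction gives case 3. ∎

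## 5. Examples

**5.1.** The scale of bounded functions gives the weak topologies. By the usual descriptions through sequences of functionals [11], the scale of all $f$ with $\log f(n)=o(n)$ gives $u\mathcal N$, and the scale of all functions gives $\mathcal Sh$. So Theorem 4.2(1) contains Botnaru's maximality theorem [3, Theorem 3.8].

**5.2. Proposition.** *There are exactly $2^{\mathfrak c}$ c-reflective subcategories contained in $\mathcal N$. All of them are closed under Hausdorff quotients.*

*Proof.* The upper bound and the second assertion follow from Theorem 4.2. For $A\subset\mathbb N$, put
$$f_A(n)=\max\big(\{1\}\cup\{k!:k\in A,\ k!\le n\}\big).$$
Let $\mathcal I$ be an ideal of subsets of $\mathbb N$ containing the finite sets. The non-decreasing functions bounded by some $Cf_A(Cn)$, with $A\in\mathcal I$ and $C\in\mathbb N$, form a subexponential scale. Evaluation at $n=k!$ shows that it contains $f_B$ only if $B\in\mathcal I$. There are $2^{\mathfrak c}$ such ideals. ∎

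**5.3. Proposition.** *The least c-reflective subcategory containing $\mathcal N$ is given by the scale of functions bounded by some $2^{Cn}$. The least one that is also closed under Hausdorff quotients is given by the scale of functions bounded by some iterate of $n\mapsto2^n$.*

*Proof.* The space $s$, with norms $\|x\|_k=\sup_i i^k|x_i|$, lies in both subcategories. Every nuclear space embeds in a power of $s$ by the Kōmura–Kōmura theorem [11], so both contain $\mathcal N$. The second scale is saturated.

Conversely, let $s\in\mathcal L$. By Theorem 2.3 we may assume that $\mathcal L\subset\mathcal Sh$. Lemma 2.1 gives $\|x\|_0\le\|Tvx\|$, with $T\in\mathcal A$ and $\|vx\|\le\|x\|_k$ for some $k$. The first $2^n$ coordinates show that $d_T(2^{-kn-1})\ge2^n$. So $2^{Cn}\in\Phi(\mathcal L)$ for every $C\in\mathbb N$. Proposition 3.5 now gives the first assertion, and Theorem 4.2(2) gives the second. ∎

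**5.4. Theorem.** *There is a c-reflective subcategory $\mathcal L\subset\mathcal Sh$ that differs from every $\mathcal L_\Phi$. Thus $\mathcal L$ and $\mathcal L_{\Phi(\mathcal L)}$ are distinct and have the same scale.*

*Proof.* Put $\tau(0)=1$ and $\tau(j+1)=2^{\tau(j)}$. Both $2\tau(j)$ and $\tau(j)^2$ are at most $\tau(j+1)$. Let $M_k=\tau(2k)$ and $\omega_k=2^{-k!}$.

Finite matrices will act between spaces with the supremum norm. Put $\rho(A)=\sum_t\|Ae_t\|$. For every matrix $W$,
$$\sum_i\|AWe_i\|\le\rho(A)\|W\|.\tag{3}$$

Call a norm-bounded sequence $(A_k)$ of non-negative finite matrices *thin* if there are integers $u_k\ge k$ and $v_k$, with $v_k-u_k\to\infty$, such that for large $k$:

- $A_k$ has at most $M_k\tau(u_k)$ rows;
- $A_k$ is a direct sum of at most $M_k/\tau(v_k)$ blocks, each with $\rho\le\tau(u_k)$.

Then $\rho(A_k)\le M_k/\tau(k)$ for large $k$.

*Step 1. Every thin sequence is a product of two thin sequences.* For small $k$ use the trivial factorization. For large $k$ drop the index, and put $w=\lfloor(u+v)/2\rfloor$ and $g=\tau(w)$. Split the rows of each block into groups of size $g$, with at most one smaller group. The total number of groups is at most
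$$M/\tau(v)+M\tau(u)/\tau(w)\le M/\tau(w-1).$$

Fix a group $R$. For each column $t$ of its block, put $\mu_t=\|Ae_t\|$. Write the part of this column in the rows $R$ as $\mu_t\sum_\sigma p_{\sigma t}\,\sigma$, where $(p_{\sigma t})_\sigma$ is a probability vector on $\{0,1\}^R$. Define
$$\beta_\sigma=2^{-g}+\sum_tp_{\sigma t}\mu_t,\qquad C_{(R,\sigma),t}=p_{\sigma t}\mu_t/\beta_\sigma,\qquad Be_{(R,\sigma)}=\beta_\sigma\sigma .$$
Doing this for all groups gives $A=BC$.

The matrix $C$ is a contraction with at most $M\tau(w+1)$ rows. It has one block for each block of $A$, and each has $\rho\le2^g\tau(u)\le\tau(w+2)$.

The matrix $B$ has the same rows as $A$, and $\|B\|\le\|A\|+1$. It has one block for each group, and each has $\rho\le\tau(u)+1$.

So $(C_k)$ and $(B_k)$ are thin, with parameters $(w+2,v)$ and $(u+1,w-1)$ respectively.

Let $\mathcal G$ consist of the operators $\bigoplus_k\omega_k^\theta A_k$, with $\theta>0$ and $(A_k)$ thin. They are compact, and each is a product of two members of $\mathcal G$. Lemma 2.2 gives a c-reflective $\mathcal L\subset\mathcal Sh$.

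*Step 2. Some $f\in\Phi(\mathcal L)$ satisfies $f(k!)\ge M_k$ for large $k$.* For $M=M_k$, let $A_k$ have the columns $2^{-M}t$, $t\in\{0,1\}^M$. This sequence is thin, with $u_k=k$ and $v_k=2k$. We estimate $d=d_{A_k}(1/24)$ by a covering argument. The estimate is an instance of the known rigidity of independent functions in $L_1$ (compare [12]).

Give the cube the uniform probability. By the Hahn–Banach theorem, there are functions $\varphi_1,\dots,\varphi_M$ in one $d$-dimensional space with $\mathbb E|t_i-\varphi_i(t)|\le1/24$. The vectors $\varphi(t)=(\varphi_i(t))_i$ lie in a subspace of real dimension at most $2d$.

At least half of the vertices satisfy $\|t-\varphi(t)\|_1\le M/12$. Their images have norm at most $2M$, so they are covered by $97^{2d}$ balls of radius $M/24$. Two such vertices with images in the same ball are at Hamming distance at most $M/4$. By Hoeffding's inequality, each ball accounts for at most $2^Me^{-M/8}$ of them. Hence $97^{2d}\ge\frac12e^{M/8}$, and $d\ge M/100$ for large $k$.

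With $G=24\bigoplus\omega_kA_k\in\mathcal A$, the function $f(n)=100(1+d_G(2^{-n}))$ has the required property.

*Step 3.* Suppose that $\mathcal L=\mathcal L_\Phi$. Then $\Phi=\Phi(\mathcal L)$ by Proposition 2.4, so $D_f$ is continuous on $l\ell_\infty$. For large $k$,
$$\sum_{i\le M_k}\|D_fe_i\|\ge\omega_kM_k.\tag{4}$$

Let $p$ be one of the seminorms defining $l\ell_\infty$. If $p$ is the modulus of a functional, then $\sum_ip(e_i)<\infty$. If $p$ comes from $\bigoplus\omega_j^\theta A_j$ with $(A_j)$ any thin sequence, then (3) gives
$$\sum_{i\le M_k}p(e_i)\le C\sum_{j\le k}\rho(A_j)+CM_k\omega_{k+1}^\theta=O\big(kM_k/\tau(k)\big)+O\big(M_k\omega_k^{(k+1)\theta}\big).$$
In both cases the sum is $o(\omega_kM_k)$. The seminorm $\|D_f\,\cdot\|$ is dominated by a finite sum of such seminorms, which contradicts (4). ∎
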